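# Instance-optimal Replay of Nonstationary Policies for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many logged events are needed to replay $T$ rounds of a given nonstationary policy in a given environment. The answer is the *spread* of the policy's trajectory distribution, a quantity borrowed from the theory of random thresholds. No replay can use fewer events, even if it knows the environment. Conversely, one evaluator, which needs unlabeled contexts but knows nothing about the rewards, attains this bound for every policy and every environment. At fixed accuracy, its overhead is $T^\alpha$, for any $\alpha>0$, times a polylogarithm of $T$ and the largest importance weight. The main step is a spread lemma for adaptive algorithms: an algorithm whose queries are spread can be simulated, in total variation, from a nonadaptive random sample of its input.

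## 1 Introduction

A contextual bandit problem repeats three steps:

1. A context $x$ is drawn from a distribution $D(x)$.
2. A policy picks an action $a$ from a finite set, possibly using everything it has seen so far.
3. A reward $r\in[0,1]$ is drawn from $D(r|x,a)$, for that action only.

Suppose we hold a log of IID events $(x,a,r)$ collected by a known exploration policy $\mu(a|x)$. We wish to evaluate a nonstationary policy $\pi$, such as a learning algorithm, whose importance weights $\pi/\mu$ are at most $M$. A *replay* selects $T$ distinct logged events and arranges them to look like $T$ rounds of $\pi$. Because it uses only real events, it needs no model of the rewards.

Dudík, Erhan, Langford and Li [4] observed that their evaluator keeps only a $1/K$ fraction of a uniform log when $\pi$ cycles through $K$ actions. They asked for a more efficient evaluator for such situations. We take up the general question: which policies can be replayed from a short log, and can one evaluator exploit all of them? We ask for three properties:

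- *No hidden bias.* The evaluator may report failure, but it should have no other source of error.
- *No reward model.* Its guarantees should hold for arbitrary reward distributions.
- *Instance optimality.* On each policy and environment, it should need little more data than the best replay designed for that pair.

**Existing Methods.**

- Rejection sampling [8] is exact and uses about $MT$ events, whatever the policy does. The evaluator of [4] accepts more events at the price of bias.
- Queue-based evaluators [10] save unused events for later, separately for each of finitely many states. Bootstrapped replay [11] and fitted simulators [14] stretch the log further, but give up exactness or assume a model.
- For a single draw, the optimal sample size is well understood [2, 9]. Applying these results round by round does not show how rounds can share a log.
- The spread lemma [1, 5] says that a random set is likely to contain a member of any sufficiently spread family. It asserts existence, whereas a replay must *sample* from a distribution that depends on rewards it has not seen. Related ideas convert adaptive local algorithms into sample-based ones [3, 6]. There the goal is to preserve a decision, rather than the distribution of the whole run.

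**Contributions.** We associate a number $\kappa_\delta$, the spread, with each triple $(\pi,\mu,D)$ and error level $\delta$. Every replay with error $\delta$ needs at least $\kappa_\delta$ events. Our evaluator has error $\delta+\eta$ with
$$n=\kappa_\delta\,T^{\alpha}\,\bigl(\ln(4MT)/\eta\bigr)^{C(\alpha)}$$
events (Theorem 1). To our knowledge, no instance-optimal guarantee was known for general nonstationary policies. It follows from a result about arbitrary adaptive query algorithms (Theorem 2).

The evaluator also uses $O(n^2/\eta)$ *unlabeled* contexts, with no actions or rewards. The lower bound allows these too, and they are unnecessary if $D(x)$ is known or there are no contexts. The result concerns data, and we do not claim computational efficiency.

Several tools come from earlier work. We use the soft local times of Popov and Teixeira [13]. Repeated halving and posterior resampling of a planted set appear in proofs of the spread lemma [1, 5, 12]. Lemma 2 is a variant of global hypercontractivity [7]. Everything we need from these ideas is proved below.

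Sec. 2 describes the evaluator, Sec. 3 analyzes it, and Sec. 4 gives examples.

## 2 A New Policy Evaluator

It is convenient to work with a *table* that stores a value at each of $N$ locations. A *program* of depth $\tau$ draws a random seed $\omega$ and then makes $\tau$ moves, each determined by the seed and the values seen so far. A move either queries a location or passes. Let $Q(\omega)$ be the multiset of queried locations. To simulate a program, we must draw a seed with the right distribution all of whose queries fall on known values.

For multisets $A,H$, let $(A)_H=\prod_i A_i(A_i-1)\cdots(A_i-H_i+1)$. Let $\mathrm{Poi}(q)$ denote a multiset with independent Poisson$(q)$ counts at all locations.

A *pool* of rate $q$ is an array of $\ell$ lines, each with $d$ independent $\mathrm{Poi}(q/\ell)$ cells. A *draw* from it is the sum of one uniformly chosen cell from each line. The draw and the remainder are independent, with laws $\mathrm{Poi}(q)$ and $\mathrm{Poi}((d-1)q)$. Scattering the points of a $\mathrm{Poi}(dq)$ multiset uniformly over the cells produces a pool. All parameters are set in Secs. 3.3 and 3.4.

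---

**Algorithm 1** Recycle$_j(\mathcal P,X)$

The program $\mathcal P$ has depth $b^j$, and the values on the multiset $X$ are known.

1. If $j=0$, let $\lambda$ be the distribution of the only move. Draw the move from $\lambda$ and, if it is a query, *fetch* its value. Draw $\omega$ conditionally on the move, and return $(\omega,X)$.
2. Split the points of $X$ independently into $W_0$ and $U_0$, with odds $q:dq_{j-1}$. Cut the moves into $b$ equal blocks, and let $Q_k(\omega)$ be the queries of the first $k$ blocks.
3. For $k=1,\dots,b$:
   - (a) Let $\mathcal P_k$ make the moves of block $k$, with the seed distribution of $\mathcal P$ reweighted in proportion to $(W_{k-1})_{Q_{k-1}(\omega)}\,q^{-|Q_{k-1}(\omega)|}$.
   - (b) Scatter $U_{k-1}$ into a pool and take a draw $X_k$.
   - (c) $(\omega_k,X_k')\leftarrow$ Recycle$_{j-1}(\mathcal P_k,X_k)$.
   - (d) $W_k\leftarrow W_{k-1}+Q_k(\omega_k)-Q_{k-1}(\omega_k)$ and $U_k\leftarrow U_{k-1}-X_k+X_k'$.
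4. Return $(\omega_b,\;W_b-Q(\omega_b)+U_b)$.

---

Algorithm 1 hides past queries among random decoys, and after each block it forgets which were which. This discourages its fetches from favoring the same locations for long. The weight in Step 3a is zero for any seed that leaves $W_{k-1}$ before block $k$, so it can be computed from known values.

---

**Algorithm 2** Halve$(\mathcal P,\text{pool})$

The program $\mathcal P$ has depth $\tau$. The pool has rate $q^*=q_L+\Lambda^*$ and known values. The result is the following new program.

1. Take a draw $X^*$ and split it into $X$ and $X^\circ$ with odds $q_L:\Lambda^*$. Give the points of $X^\circ$ independent uniform heights in $[0,\Lambda^*]$. Add fresh points to obtain a unit-rate Poisson process on $([N]\cup\{\text{pass}\})\times(0,\infty)$. Set $G\leftarrow0$.
2. Pad $\mathcal P$ with passes to depth $b^L$ and run Recycle$_L(\mathcal P,X)$. Whenever it needs a move from some $\lambda$:
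   - (a) Set $G\leftarrow G+\xi\lambda$, with the least $\xi$ that puts a new point on the graph of $G$. That point's location is the move.
   - (b) If the point belongs to $X^\circ$, its value is known. Otherwise, unless the move is a pass, query the table.
3. Abort rather than make more than $\tau/2$ queries. Otherwise output the seed returned by Recycle$_L$.

---

**Algorithm 3** Replay

1. Consider a table with $n_0$ independent rows and $M'$ columns. Each row has a context from $D$. Each entry has an independent action from $\mu$ and reward from $D$. Contexts and actions are visible, and rewards are the stored values.
2. Let $\mathcal P^{(0)}$ build a history $h$ in $T$ rounds. In each round it picks an unused row uniformly and scans it, accepting each entry with probability $\pi(a|x,h)/(M\mu(a|x))$. It queries the first accepted entry and appends that event to $h$. It aborts if no entry is accepted.
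3. Draw $J=\lfloor\log_2T\rfloor+1$ independent pools. Fail if they contain more than $n$ points in all, or two points in one row.
4. Place distinct logged events at these points. Fill the other rows with unlabeled contexts and the other entries with actions from $\mu$. No further rewards are needed.
5. Let $\mathcal P^{(i)}=$ Halve$(\mathcal P^{(i-1)},\text{pool }i)$ for $i=1,\dots,J$. Run $\mathcal P^{(J)}$, which has depth zero. Then run each earlier program on the seed output by its successor. Return $h$, or fail if any program aborts.

---

## 3 Analysis

### 3.1 Definitions and Notation

As in [4], contexts and rewards are countable. For an event $z=(x,a,r)$, put
$$\nu(z)=D(x)\mu(a|x)D(r|x,a),\qquad w(z|h)=\pi(a|x,h)/\mu(a|x)\le M.$$
A history $h=(z_1,\dots,z_T)$ has probability $P(h)=\prod_t\nu(z_t)\,w(z_t|h_{t-1})$ under $\pi$. A replay outputs $T$ distinct logged events in some order, or fails. Its *error* is the total variation distance between its output and $P$.

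View $h$ as a multiset of events, and write $\nu^H=\prod_z\nu(z)^{H_z}$. A measure $P'\le P$ is *$\kappa$-spread* if
$$\sum_hP'(h)\,(h)_H\le\kappa^{|H|}\nu^H\qquad\text{for every multiset }H.$$
Thus every combination of events is requested no more often than it would appear in a Poisson log of mean length $\kappa$.

The *spread* $\kappa_\delta$ is the least $\kappa$ for which some $\kappa$-spread $P'\le P$ has mass at least $1-\delta$. The minimum is attained, by a diagonal argument. We take $\delta\le1/2$. Summing over singletons $H$ gives $\kappa_\delta\ge T/2$, and $w\le M$ gives $\kappa_\delta\le MT$.

Similarly, fix a table and a program $\mathcal P$, and let $g(\omega)\in[0,1]$ be a weight on seeds. The pair $(\mathcal P,g)$ is *$p$-spread* if $\mathbf E[g\cdot(Q)_H]\le p^{|H|}$ for all $H$. Weights appear only in the analysis and may depend on the whole table.

We write $H!=\prod_iH_i!$ and $\binom AH=(A)_H/H!$. Vandermonde's identity gives
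$$(A+A')_H=\sum_{H'\le H}\binom H{H'}(A)_{H'}(A')_{H-H'},\qquad (A+A')_{H+H'}\ge(A)_H(A')_{H'}.\tag{3.1}$$
For $V\sim\mathrm{Poi}(q)$ and $f\ge0$, the Poisson mass function gives
$$\mathbf E f(V+A)=q^{-|A|}\,\mathbf E[f(V)(V)_A],\qquad \mathbf E(V)_A=q^{|A|}.\tag{3.2}$$

### 3.2 Sample Complexity

**Theorem 1.**

*(a) A replay that has error at most $\delta$ with $n$ logged events satisfies $n\ge\kappa_\delta$, even if it knows $D$.*

*(b) For every $\alpha>0$ there is a constant $C$ with the following property. Let $\kappa\in[T/2,MT]$ and $\eta\in(0,1/4]$. With*
$$n=\bigl\lceil\kappa\,T^\alpha\,(\ln(4MT)/\eta)^C\bigr\rceil$$
*logged events and $O(n^2/\eta)$ unlabeled contexts, Algorithm 3 outputs each history $h$ with probability at most $P(h)$, for every $\pi$, $\mu$ and $D$. If $\kappa\ge\kappa_\delta$, it fails with probability at most $\delta+\eta$.*

In particular, whenever any replay succeeds with $n^*$ events, ours succeeds with $n^*$ times the stated overhead.

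The theorem also yields certified value estimates. If $f$ is the average reward of the output, then for every $\kappa$ the value of $\pi$ lies between
$$\mathbf E[f\,I(\text{success})]\qquad\text{and}\qquad \mathbf E[f\,I(\text{success})]+\mathbf P[\text{failure}].$$
Both endpoints can be estimated to within $\eta$ from $O(\eta^{-2})$ independent replays. So the spread need not be known: one can double $\kappa$ until the interval is short.

*Proof of Theorem 1(a).* Let $P'(h)$ be the smaller of $P(h)$ and the probability of outputting $h$. Its mass is at least $1-\delta$. The output is a sub-multiset of the log $\mathcal L$, so
$$\sum_hP'(h)(h)_H\le\mathbf E(\mathcal L)_H\le n^{|H|}\nu^H.\qquad\square$$

Without a reward model, fabricating or reusing events does not evade this bound. Attach to each observed reward a tag that $\pi$ ignores. For each $z$, let the tag be uniform on a secret set of $s$ symbols out of $s^2$. Suppose a simulator has error $\delta$ for every choice of these sets.

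Draw the sets at random, and couple the output with a true tagged history. The true tagged events are distinct except with probability $T^2/s$. Given the log, an unseen tag belongs to its set with probability at most $1/s$. So, except with probability $\delta+2T^2/s$, the true history is a sub-multiset of the log. The argument above then gives $n\ge\kappa_{\delta+2T^2/s}$, and $s$ can be arbitrarily large.

### 3.3 Simulating a Spread Program

**Theorem 2.** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $\mathcal P$ have depth $\tau_0\ge1$, and let $p_0\in[1/N,1]$ and $\eta\in(0,1/4]$. There is a simulator that sees the table only on one Poisson multiset, of rate at most*
$$p_0\,\tau_0^\alpha\,(\ln(4N\tau_0)/\eta)^C.$$
*It either fails or outputs a seed whose queries are contained in that multiset. For every table:*

1. *The law of the output seed is dominated by the seed distribution of $\mathcal P$.*
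2. *If $(\mathcal P,g)$ is $p_0$-spread, then $\mathbf E\,g(\mathrm{output})\ge\mathbf E\,g-\eta$, where failure has weight zero.*

The simulator is Step 5 of Algorithm 3. Each stage halves the depth and increases the spread only slightly. Set
$$L=\lceil1/\alpha\rceil,\quad J=\lfloor\log_2\tau_0\rfloor+1,\quad \varepsilon=1/J,\quad \zeta=\eta/(5J),\quad \Xi=(2N\tau_0/\eta)^c.$$
All pools use
$$\sigma=\frac{\varepsilon}{8\ln\Xi},\quad r=\Bigl\lceil\frac{30\ln\Xi}{\varepsilon}\Bigr\rceil,\quad d=\Bigl\lceil\frac{36r}{\sigma}\Bigr\rceil,\quad \ell=\lceil d\,\Xi^5\rceil.$$
Stage $i$ has $\tau=\lfloor\tau_0/2^{i-1}\rfloor$ and $p=(1+\varepsilon)^{2(i-1)}p_0\le e^2p_0$. It uses
$$b=\lceil\tau^{1/L}\rceil,\qquad q=q_0=\frac{\varepsilon p}{(L+1)d^L},\qquad q_j=q+dq_{j-1},$$
$$y=\Bigl(\frac{4p}{q\zeta}\Bigr)^{c'},\qquad \Lambda=4bq_Ly,\qquad \Lambda^*=(L+1)\Lambda\ln(b^L/\zeta).$$
Note that $q_L\le\varepsilon p$, $b^L\le2^L\tau$ and $\Lambda^*\ge p$.

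The constant $c'\ge1$ is fixed in Appendix C and depends only on $L$. The constant $c$, also depending only on $L$, is then taken large enough that
$$\Xi\ge\max\bigl\{N,\ b^L,\ q^*,\ 1/q,\ 1/\varepsilon,\ Lb^L\bigl(b^L\ln(1+b^L/q)+2\bigr)/\zeta\bigr\}.$$
This is possible because every term is bounded by a fixed polynomial in $N\tau_0/\eta$ and $\ln\Xi$.

We need three lemmas, proved in Appendices A–C. The first says that recycling is exact and gives back as much fresh data as it received.

**Lemma 1.** *Let $X\sim\mathrm{Poi}(q_j)$, let $(\omega,X')$ be the output of Recycle$_j(\mathcal P,X)$, and let $F$ be the multiset of its fetches. Then $\omega$ has the seed distribution of $\mathcal P$, $X'\sim\mathrm{Poi}(q_j)$ is independent of $\omega$, and $X+F=X'+Q(\omega)$.*

By (3.1) and (3.2), it follows that
$$\mathbf E[g\,(Q)_H]\le\beta\gamma^{|H|}\ \ \forall H\quad\Longrightarrow\quad\mathbf E[g\,(X+F)_H]\le\beta(\gamma+q_j)^{|H|}\ \ \forall H.\tag{3.3}$$

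The second lemma says that revealing a pool barely affects spread.

**Lemma 2.** *Consider an experiment that takes $X\sim\mathrm{Poi}(\bar q)$ as input and produces a weight $g\in[0,1]$ and a multiset $R$ with $|R|\le m$. Suppose that $\beta\ge1$, that $\max\{2,N,m,\bar q,1/\gamma,1/\varepsilon\}\le\Xi$, and that*
$$\mathbf E[g\,(R)_H(X)_B]\le\beta\gamma^{|H|}(2\bar q)^{|B|}\qquad\text{for all }H,B.$$
*If $X$ is drawn from a pool, then with probability at least $1-1/\Xi$ over the pool,*
$$\mathbf E[g\,(R)_H\mid\mathrm{pool}]\le\beta\bigl((1+\varepsilon)\gamma\bigr)^{|H|}\qquad\text{for all }H.$$

The third lemma is the core of the argument. Let $\lambda_1,\lambda_2,\dots$ be the move distributions used in Step 1 during a run of Recycle$_L$. Call a fetch of location $i$ at time $t$ *heavy* if $\sum_{s\le t}\lambda_s(i)>(L+1)\Lambda$.

**Lemma 3.** *Suppose that $(\mathcal P,g)$ is $p$-spread, with depth $\tau$ before padding, and that $X\sim\mathrm{Poi}(q_L)$. Then*
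$$\mathbf E\bigl[g(\omega)\,I(\text{more than }\tau/2\text{ fetches are heavy})\bigr]\le3\zeta.$$

*Proof of Theorem 2.* Consider one stage, with a $p$-spread pair $(\mathcal P,g)$. For now, ignore the abort in Algorithm 2 and average over the pool.

On each vertical line, the gap between $G$ and the next point is a fresh standard exponential variable. By memorylessness, in Step 2a the move has law $\lambda$ and $\xi$ is an independent standard exponential. Moreover, the points above the new graph again form a unit-rate Poisson process. Hence Lemmas 1 and 3 apply to this run of Recycle$_L$.

Let $R$ be the multiset of fetches that query the table. Such a fetch has height above $\Lambda^*$, and that height is $\sum_{s\le t}\xi_s\lambda_s(i)$. With probability at least $1-\zeta$, every $\xi_s$ is at most $\ln(b^L/\zeta)$, and then all of these fetches are heavy. Lemma 3 gives
$$\mathbf E[g\,I(|R|>\tau/2)]\le4\zeta.\tag{3.4}$$

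Next, write $X^*=X+(F-R)+Y$, where $Y$ consists of the unused points of $X^\circ$. Given the run, $Y$ is Poisson with rates at most $\Lambda^*$. Put $\gamma=p+q_L\le(1+\varepsilon)p$. By (3.1), (3.2) and (3.3),
$$\mathbf E[g\,(R)_H(X^*)_B]\le\sum_{B'\le B}\binom B{B'}(\Lambda^*)^{|B-B'|}\,\mathbf E[g\,(X+F)_{H+B'}]\le\gamma^{|H|}(\gamma+\Lambda^*)^{|B|}.$$
Since $\gamma+\Lambda^*\le2q^*$, Lemma 2 applies with $\beta=1$.

Define a weight $g'$ on the seeds of the new program $\mathcal P'$. It is zero if $\mathcal P'$ aborts or the pool violates the conclusion of Lemma 2, and it equals $g(\omega)$ otherwise. For every pool, $(\mathcal P',g')$ is $(1+\varepsilon)^2p$-spread and has depth $\lfloor\tau/2\rfloor$. By (3.4), $\mathbf E g'\ge\mathbf E g-5\zeta$ on average over the pool.

By Lemma 1, the output of $\mathcal P'$, averaged over the pool, is dominated by the seed distribution of $\mathcal P$. Its queries lie in $X+F$, and hence in the pool together with the queries of $\mathcal P'$.

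After $J$ stages the depth is zero, so the last program can be run directly. Backward induction over the stages gives the containment and both claims, with total loss $5\zeta J=\eta$. The pools together form a Poisson multiset whose rate is the sum of $dq^*$ over the stages. Each term is at most $p_0\tau_0^{1/L}$ times a polynomial in $\ln(4N\tau_0)/\eta$ that depends only on $L$. $\square$

### 3.4 From Tables to Logs

*Proof of Theorem 1(b).* We prove the failure bound $\delta+5\eta$; rescaling $\eta$ gives the theorem. Set
$$M'=\lceil M\ln(T/\eta)\rceil,\quad n_0=\lceil n^2/\eta\rceil,\quad N=n_0M',\quad \bar p=\frac{\kappa}{M(n_0-T)},\quad p_0=4\bar p.$$
For large $C$ we have $p_0\in[1/N,1]$, $p_0N=O(\kappa\ln(T/\eta))$ and $\ln N=O(C\ln(4MT/\eta))$.

For $C$ large enough, the pools of Theorem 2 therefore contain at most $\eta n$ points in expectation. Step 3 of Algorithm 3 then fails with probability at most $\eta+n^2/(2n_0)\le2\eta$. The pool locations are independent of the table, so when Step 3 succeeds, Step 4 generates the visible part of the table with the correct law.

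In a fresh row, each entry is accepted with probability $1/M$, and the accepted event has law $\nu(\cdot)w(\cdot|h)$. Averaged over the table, $\mathcal P^{(0)}$ thus produces $h$ with probability $\theta P(h)$, where
$$\theta=\bigl(1-(1-1/M)^{M'}\bigr)^T\ge1-\eta.$$
The first claim of Theorem 2 now shows that the output probabilities are at most $P(h)$.

Suppose $\kappa\ge\kappa_\delta$, and take a $\kappa$-spread $P'$ of mass at least $1-\delta$. Give a completed run the weight $g=P'(h)/P(h)$ and an aborted run the weight zero. Then $\mathbf E g\ge1-\delta-\eta$. We show that $(\mathcal P^{(0)},g)$ is $p_0$-spread for most tables.

Condition on the contents of a set $\mathcal K$ of rows. In any round, a given entry of these rows, holding the event $z$, is queried with probability at most $w(z|h)/(M(n_0-T))$. The probability of using a row outside $\mathcal K$ and obtaining $z$ is at most $\nu(z)w(z|h)$. Let $H'$ be a set of entries in $\mathcal K$. Multiply these bounds along a history, and sum over histories and over the times at which $H'$ is queried. Since $P'$ is $\kappa$-spread,
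$$\mathbf E[g\,I(\text{the queries in }\mathcal K\text{ are exactly }H')\mid\mathcal K]\le\bar p^{\,|H'|}.$$

Let $s=\lceil\log_2(2N/\eta)\rceil$. If $\mathcal K$ contains the rows of $H$ and has at most $sT$ rows, summing over $H'\supseteq H$ gives
$$\mathbf E[g\,(Q)_H\mid\mathcal K]\le\bar p^{\,|H|}(1+\bar p)^{M'sT}\le2\bar p^{\,|H|}.\tag{3.5}$$
The last step holds for large $C$, because $n_0\ge n^2$ and $\kappa\ge T/2$.

Put $\varphi_H=\mathbf E[g\,(Q)_H\mid\text{table}]$, where $1\le|H|\le T$. Its $s$-th moment is the expected product of $g\,(Q)_H$ over $s$ independent runs on the same table. Apply (3.5) to each run in turn, with $\mathcal K$ consisting of the rows of $H$ and the rows inspected by earlier runs. This gives $\mathbf E\varphi_H^s\le(2\bar p^{\,|H|})^s$, and so
$$\mathbf P\bigl[\varphi_H>p_0^{|H|}\bigr]\le2^{-s|H|}.$$
There are at most $N^k$ choices of $H$ of size $k$, so the pair is $p_0$-spread except with probability $\eta$.

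Theorem 2 loses a further $\eta$, and Step 3 loses $2\eta$. The output thus has expected weight at least $1-\delta-5\eta$. Only completed histories have positive weight, so this also bounds the probability of success from below. $\square$

## 4 Examples

### 4.1 Policies That Rotate Their Actions

Suppose that, with probability at least $1-\delta$, the *cumulative weight* $\sum_tw(z|h_{t-1})$ is at most $\Lambda$ for all $z$. Then $\kappa_\delta\le e\Lambda$.

To see this, let $P'$ be the restriction of $P$ to that event. For $u\ge0$, the product
$$\prod_t\frac{1+u(z_t)}{1+\sum_z\nu(z)w(z|h_{t-1})u(z)}$$
has mean one. Its numerator is at least $\binom hH u^H$, and on the event its denominator is at most $\exp(\Lambda\sum_z\nu(z)u(z))$. Taking $u(z)=H_z/(\Lambda\nu(z))$ gives $\sum_hP'(h)(h)_H\le(e\Lambda)^{|H|}\nu^H$.

For the round-robin policy of [4] under uniform exploration, this gives $\kappa_0\le e(T+K)$, whereas rejection sampling uses $KT$ events.

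### 4.2 Policies That Commit

The spread can be far smaller than the cumulative weight. Let $T$ be even and let $K\ge T^2/\delta$ be prime. Contexts and logged actions are uniform on $\mathbb F_K$. The policy draws a random polynomial $f$ of degree less than $T/2$ and plays $f(x)$.

The contexts are distinct with probability at least $1-\delta$. Any $k$ prescribed actions at distinct contexts have probability at most $K^{-\min(k,T/2)}$. Hence $\kappa_\delta\le T\sqrt K$.

However, the first half of the history determines $f$, so the cumulative weight on its graph is at least $KT/2$. A method that chooses the first half without looking at the rest of the log still needs $T/2$ events on that graph, which takes $\Omega(KT)$ events. Theorem 1 saves a factor $\sqrt K$, up to its overhead.

### 4.3 The Price of Not Knowing the Rewards

For $\alpha<1$, the dependence on $M$ in Theorem 1(b) cannot be removed.

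Consider a problem without contexts. There are $m$ coin actions, each logged with probability $1/(2m)$. Coin $i$ reveals a sign with unknown mean $\theta_i\in\{\pm m^{-1/2}\}$. There are also $2^m$ actions $v\in\{\pm1\}^m$, each logged with probability $2^{-m-1}$ and paying zero. The policy flips each coin once and then plays the vector of outcomes. Here $T=m+1$ and $M=2^{m+1}$.

Under $P$, the quantity $\langle\theta,v\rangle$ is asymptotically $\mathcal N(1,1)$. Restrict to $\langle\theta,v\rangle\le c_\delta$, for a suitable constant $c_\delta$. Each $v$ then has probability at most $2^{-m}e^{c_\delta}$, and each coin event has $\nu\ge1/(8m)$ for $m\ge4$. Thus $\kappa_\delta=O_\delta(m)$ for every $\theta$.

Now draw $\theta$ uniformly and let $n=o(m^2/\ln m)$. The posterior given the log is a product measure; call its mean $\bar\theta$. The log carries $O(n/m^2)$ nats about each sign, so Pinsker's inequality gives $\mathbf E\|\bar\theta\|^2=O(n/m^2)$. The logged vectors $v$ are uniform and independent of $\bar\theta$. Therefore
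$$\max_{v\text{ logged}}|\langle\bar\theta,v\rangle|=O_P\bigl(\sqrt{n\ln n}/m\bigr)\to0.$$
By the Berry–Esseen theorem, $\langle\theta,v\rangle$ is asymptotically $\mathcal N(0,1)$ for whichever logged $v$ a replay selects. The event $\langle\theta,v\rangle>1/2$ then shows that the error exceeds $1/3$ for some $\theta$.

A replay that does not know $\theta$ therefore needs $\Omega(\kappa_\delta\ln M/\ln\ln M)$ events.

## 5 Conclusion and Future Work

The spread of a policy determines the data needed to replay it, up to a subpolynomial factor in the horizon and polylogarithmic factors in the importance weights. Beyond these factors, a replay gains nothing from knowing the reward distributions.

Several questions remain. We do not know whether $T^\alpha$ can be replaced by a polylogarithm, or whether the unlabeled contexts can be dispensed with. Our lower bound concerns whole histories, and estimating only the mean reward may be easier. Finally, Step 3a of Algorithm 1 can take exponential time, and it would be useful to identify learning algorithms for which it is tractable.

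## A Proof of Lemma 1

We use induction on $j$. The case $j=0$ is immediate.

Let $\omega$ be a seed of $\mathcal P$ and let $V\sim\mathrm{Poi}(q)$ be independent of it. By (3.2), $V+Q_k(\omega)$ has density
$$Z_k(W)=\mathbf E\bigl[(W)_{Q_k(\omega)}\,q^{-|Q_k(\omega)|}\bigr]\tag{A.1}$$
with respect to $\mathrm{Poi}(q)$. By Bayes' rule, Step 3a uses the conditional law of $\omega$ given $V+Q_{k-1}(\omega)=W_{k-1}$.

We claim that $W_k$ is distributed as $V+Q_k(\omega)$, and that $U_k\sim\mathrm{Poi}(dq_{j-1})$ is independent of $W_k$. This holds for $k=0$ by Poisson splitting.

Suppose it holds for $k-1$. Given $W_{k-1}$, the multisets $X_k$ and $U_{k-1}-X_k$ are independent and Poisson. By the induction on $j$, the recursive call returns a seed with the conditional law above, together with an independent $\mathrm{Poi}(q_{j-1})$ multiset. So $(W_{k-1},\omega_k)$ is distributed as $(V+Q_{k-1}(\omega),\omega)$, and $U_k\sim\mathrm{Poi}(dq_{j-1})$ is independent of this pair. Consequently $(W_k,\omega_k)$ is distributed as $(V+Q_k(\omega),\omega)$, which proves the claim.

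At $k=b$, this shows that $\omega_b$, $W_b-Q(\omega_b)$ and $U_b$ are independent with the required laws. Finally, the fetches of call $k$ are
$$X_k'-X_k+(W_k-W_{k-1})=(U_k+W_k)-(U_{k-1}+W_{k-1}).$$
Summing over $k$ gives $F=X'+Q(\omega_b)-X$. $\square$

The proof also shows that in every recursive call, the input and the pool from which it is drawn are independent of the call's program.

## B Proof of Lemma 2

Call a cell *small* if it has at most one point. There are $N+1$ possible small cells. All cells of the pool are small except with probability at most $d(\bar qN)^2/(2\ell)\le1/(2\Xi)$. Put $s=1+\sigma\le2$.

**One line.** Let $f\ge0$ be a function of a cell that vanishes unless the cell is small. Let $Af$ be its average over the $d$ cells of a line. We claim that
$$\|Af\|_r^r\le\|f\|_s^r+18^{-r}\sum_xf(x)^r.\tag{B.1}$$
By homogeneity, it suffices to show that $\|Af\|_r\le1$ whenever $\|f\|_s\le1$ and $f\le18$.

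On $[0,18]$, Taylor's theorem gives $t^s\ge1+s(t-1)+s\sigma(t-1)^2/36$. Therefore
$$1-\mathbf Ef\ge\sigma\,\mathbf E(f-1)^2/36.$$
Put $u=r(f-1)/d$. Since $d\ge36r/\sigma$, we have $|u|\le1$ and $\mathbf Ee^u\le1+\mathbf Eu+\mathbf Eu^2\le1$. Using $t\le e^{t-1}$ and independence of the cells, $\mathbf E(Af)^r\le(\mathbf Ee^u)^d\le1$. This proves (B.1).

**All lines.** Let $\Phi(x_1,\dots,x_\ell)\ge0$ vanish unless all its arguments are small, and let $A_i$ average over line $i$. Then
$$\|A_1\cdots A_\ell\Phi\|_r^r\le\sum_{I\subseteq[\ell]}18^{-r|I|}\sum_{x_I}\|\Phi(x_I,\cdot)\|_s^r.\tag{B.2}$$
We prove this by induction on $\ell$. Fix lines $2,\dots,\ell$, put $A'=A_2\cdots A_\ell$, and apply (B.1) to $f(x_1)=A'\Phi(x_1,\cdot)$. By Minkowski's inequality, $\|f\|_s\le A'\Phi_1$, where $\Phi_1$ is the $L^s$ norm of $\Phi$ in its first argument. Now take expectations, and apply the induction hypothesis to $\Phi_1$ and to each $\Phi(x_1,\cdot)$.

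**Application.** Fix $H$ with $k=|H|\in[1,m]$, and put $\Gamma=\beta\gamma^k$ and $\phi(X)=\mathbf E[g\,(R)_H\mid X]$. Let $\Phi=\phi(x_1+\dots+x_\ell)/\Gamma$ when all cells are small, and $\Phi=0$ otherwise. Then $\Phi\le(m/\gamma)^k\le\Xi^{2k}$.

Fix small cells $x_I$ with sum $B$. The remaining cells sum to $\mathrm{Poi}(\bar q(1-|I|/\ell))$. An independent $\mathrm{Poi}(\bar q|I|/\ell)$ multiset is empty with probability at least $e^{-|I|}$. So (3.2) and the hypothesis give
$$\mathbf E\,\Phi(x_I,\cdot)\le\frac{e^{|I|}}\Gamma\,\mathbf E\,\phi(X+B)=\frac{e^{|I|}}{\Gamma\,\bar q^{|B|}}\,\mathbf E[g\,(R)_H(X)_B]\le6^{|I|}.$$
It follows that $\|\Phi(x_I,\cdot)\|_s\le\Xi^{2k\sigma}6^{|I|}=e^{\varepsilon k/4}6^{|I|}$.

Our choice of $r$ ensures $3^r\ge\ell(N+1)$. Hence (B.2) gives
$$\|A_1\cdots A_\ell\Phi\|_r^r\le e^{\varepsilon kr/4}\bigl(1+(N+1)3^{-r}\bigr)^\ell\le e^{1+\varepsilon kr/4}.$$
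Since $1+\varepsilon\ge e^{\varepsilon/2}$, Markov's inequality shows that $A_1\cdots A_\ell\Phi>(1+\varepsilon)^k$ with probability at most $e^{1-\varepsilon kr/4}\le e\,\Xi^{-7k}$. Summing over the at most $N^k$ multisets of each size $k\ge1$ gives at most $1/(2\Xi)$.

When all cells are small, $\Gamma A_1\cdots A_\ell\Phi=\mathbf E[g\,(R)_H\mid\text{pool}]$. The cases $H=\emptyset$ and $|H|>m$ are trivial. $\square$

## C Proof of Lemma 3

Put $\tau'=b^L$. The calls to Recycle form a tree with $\tau'$ leaves. For a call $u$, let $\rho_u(H)=\mathbf E(Q)_H$ under the program of that call, and let $Q_u$ be the queries of the seed it returns. Define its *score*
$$S_u=\sum_{H\le Q_u}\binom{Q_u}H\rho_u(H)\,q^{-|H|}\ \ge\ 1.$$
We show that the root has a small score, that scores pass down the tree with little loss, and that heavy fetches force large scores. Along the way we collect nonnegative random variables of mean at most one, which we call *error factors*.

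**Step 1: the root.** Write $\rho$ for $\rho_{\rm root}$. Call $H$ deficient if $\mathbf E[g\,(Q)_H]<\zeta2^{-\tau}\rho(H)$. Then
$$\mathbf E[g\,I(Q\text{ contains a deficient }H)]\le\zeta2^{-\tau}\sum_H\mathbf E\binom QH\le\zeta.$$
If $Q$ contains no deficient $H$, then $\rho(H)\le2^\tau p^{|H|}/\zeta$ for every $H\le Q$. In that case
$$S_{\rm root}\le2^\tau(1+p/q)^\tau/\zeta.\tag{C.1}$$

**Step 2: from a call to its children.** Condition on the program of a call with score $S$. Let its children have depth $m$ and scores $S_1,\dots,S_b$. For a seed $\omega$, write $A_k(\omega)=Q_k(\omega)-Q_{k-1}(\omega)$, and define
$$Y_k(W)=\mathbf E_\omega\sum_{H\le A_k}\binom{A_k}H2^{-|A_k|}\,(W)_{Q_{k-1}+H}\;q^{-|Q_{k-1}|-|H|}.$$
By (3.2), $Y_k$ has mean one under $\mathrm{Poi}(q)$. Since $W_k$ has density $Z_k$ from (A.1), the ratio $E_k=Y_k(W_k)/Z_k(W_k)$ is an error factor.

Let $A^*=W_k-W_{k-1}$ be the queries of the seed returned by child $k$. By (3.1),
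$$(W_k)_{Q_{k-1}+H}\ge(W_{k-1})_{Q_{k-1}}(A^*)_H.$$
Also $\binom{A_k}H(A^*)_H=\binom{A^*}H(A_k)_H$. In view of the seed distribution in Step 3a, these two facts give
$$Y_k(W_k)\ge2^{-m}Z_{k-1}(W_{k-1})\,S_k.\tag{C.2}$$

By Appendix A, $W_b=V+Q(\omega_b)$ with $V\sim\mathrm{Poi}(q)$ independent of $\omega_b$. So (3.1) and (3.2) give $\mathbf E[Z_b(W_b)\mid\omega_b]=S$, and $E_0=Z_b(W_b)/S$ is another error factor. Multiplying (C.2) over $k$ and using $Z_0=1$, we obtain
$$\prod_{k=1}^bS_k\le2^{bm}\,S\prod_{k=0}^bE_k.\tag{C.3}$$

**Step 3: fetches at locations favored earlier.** Let $u$ be a non-root call of depth $m=b^j$, with input $X$ and fetches $F$. Let $B_u$ be the set of locations $i$ for which the sum of $\lambda_s(i)$, over the leaves below the earlier siblings of $u$, exceeds $\Lambda$. Then $|B_u|\le bm/\Lambda$. Let $h_u$ be the number of fetches of $u$ that lie in $B_u$.

Condition on the program of $u$. For $\beta\ge1$, put $g_\beta=I(S_u\le\beta)$. Then
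$$\mathbf E[g_\beta\,(Q_u)_H]\le\beta q^{|H|}\qquad\text{for all }H.$$
This is clear if $\rho_u(H)\le\beta q^{|H|}$. Otherwise $H\le Q_u$ implies $S_u>\beta$, so the left side is zero.

By (3.1) and (3.3), $\mathbf E[g_\beta\,(F)_H(X)_B]\le\beta(2q_j)^{|H|+|B|}$. Lemma 2 therefore shows that, except with probability $1/\Xi$,
$$\mathbf E[g_\beta\,(F)_H\mid\text{pool}]\le\beta(4q_j)^{|H|}\qquad\text{for all }H.\tag{C.4}$$
We have $S_u\le(1+m/q)^m$, so we need only $\beta=e^i$ for integers $0\le i\le\lceil m\ln(1+m/q)\rceil$. Call the pool *good* if (C.4) holds for all of these values. By the choice of $\Xi$, the pools of all calls are good except with probability $\zeta$.

Now condition on everything that precedes the draw of $X$. This fixes the program, the pool and $B_u$. The run of $u$ depends on this past only through its program and pool. For a good pool, (C.4) yields
$$\mathbf E[g_\beta(1+y)^{h_u}\mid\text{past}]=\sum_{H\text{ supported on }B_u}\frac{y^{|H|}}{H!}\,\mathbf E[g_\beta\,(F)_H\mid\text{past}]\le\beta e^{4q_jy|B_u|}\le\beta e^m.$$
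Consequently
$$E_u=\tfrac12\,I(\text{good pool})\,e^{-m}(1+y)^{h_u}\sum_ie^{-2i}I(S_u\le e^i)$$
is an error factor. Keeping only the term $i=\lceil\ln S_u\rceil$ shows that, for a good pool,
$$h_u\ln(1+y)\le2\ln S_u+m+3+\ln(1+E_u).\tag{C.5}$$

**Step 4: summation.** There are $n'\le3L\tau'$ error factors in all. By Markov's inequality, the average of $1+E$ over these factors is at most $2/\zeta$, except with probability $\zeta$. By concavity of the logarithm, this implies
$$\sum_E\ln(1+E)\le n'\ln(2/\zeta).\tag{C.6}$$

Suppose that (C.1) and (C.6) hold and that all pools are good. The excluded outcomes have total $g$-weight at most $3\zeta$. Put $\Psi=\tau\ln(4p/(q\zeta))$. Applying (C.3) level by level gives $\sum_u\ln S_u=O_L(\Psi)$. Then (C.5) gives
$$\sum_uh_u\ln(1+y)=O_L(\Psi).$$

Finally, consider a heavy fetch of location $i$ at leaf $t$. The sum $\sum_{s\le t}\lambda_s(i)$ splits into $L+1$ parts. One part is $\lambda_t(i)$. The others are the earlier-sibling sums for the $L$ non-root calls on the path to $t$. One of these parts exceeds $\Lambda$. So either the fetch is counted in some $h_u$, or its leaf has score $1+\lambda_t(i)/q>y$.

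The number of heavy fetches is therefore
$$O_L(\Psi)/\ln y=O_L(\tau)/c'.$$
The implied constant depends only on $L$, so this is at most $\tau/2$ once $c'$ is large enough. $\square$
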